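# The Worst-Case Convergence Rate of Forward-Backward Splitting for Nonconvex Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

SUMMARY

Lazzaro proved that Forward-Backward splitting for matrix completion with a logarithmic penalty converges to a critical point. We determine its worst-case rate. For $m\times n$ matrices of rank at most $r$, we prove that the error after $k$ iterations is $O(k^{-\gamma})$ with an explicit $\gamma>27^{-(m+n)r}$. This holds for all sampling patterns, data and starting points, without any nondegeneracy assumption. We then show that the exponent is optimal up to the value of the base. For $m=n\ge9$ and $3\le r\le n$, we construct completion problems on which the iterates approach a global minimizer, from an open set of starting points, with exponent at most $2^{-cnr}$, where $c>0$ is an absolute constant. The worst-case exponent is therefore $2^{-\Theta(nr)}$.

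KEY WORDS: Matrix Completion, Nonconvex Minimization, Forward-Backward Splitting, Łojasiewicz Exponent, Convergence Rate.

## 1. INTRODUCTION

In matrix completion, a matrix $M\in\mathbb R^{m\times n}$ is observed on a set $\Omega$ of positions, and one looks for a matrix of low rank that fits the observations. Penalizing the nuclear norm gives a convex problem, but it biases the large singular values. Concave penalties reduce this bias. We study the model of Lazzaro [1],

$$\min_{X\in\mathcal M_r}\ F(X)=H(X)+\lambda R(X),\tag{1}$$

where

$$H(X)=\tfrac12\|\mathcal P_\Omega(X-M)\|^2,\qquad R(X)=\sum_i\phi(\sigma_i(X)),\qquad \phi(x)=\tfrac1a\log(1+ax).$$

Here $\lambda,a>0$, $\mathcal M_r$ is the set of matrices of rank at most $r$, and $1\le r\le\min(m,n)$. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

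### 1.1. Existing results

The main result of [1], Theorem 4.1 there, states that the Forward-Backward algorithm for (1), called FBMC, converges to a critical point when $a\le1/\lambda$ and the step is smaller than one. It gives no rate. Its proof follows the Kurdyka–Łojasiewicz theory of [2]. That theory yields rates in terms of a Łojasiewicz exponent [3, 4], but does not supply the exponent. The elementary analysis of spectral thresholding bounds the number of steps longer than $\varepsilon$ by $O(\varepsilon^{-2})$ [5], and finite length of the sequence improves this to $o(\varepsilon^{-1})$. Neither bound controls the distance to the limit.

Linear rates are known under further hypotheses. These include strict complementarity for the nuclear norm [6], additional conditions for penalties with discontinuous thresholding [7], and, for Riemannian methods, incoherence and random sampling [8].

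For arbitrary data, the closest result we know is due to Yu, Li and Pong [9]. They use the theorem of D'Acunto and Kurdyka on polynomials [10] to obtain an explicit exponent for rank-constrained least squares. The resulting rate exponent is exponentially small in $mn$, whatever the rank. Their result does not cover the logarithmic penalty, which is not semialgebraic.

In the other direction, chains of equations $x_{s+1}=x_s^2$ are a classical source of exponentially bad exponents [11]. Related behaviour occurs in bar mechanisms [12] and in semidefinite problems, where the singularity degree is less than the order $n$ [13] and can grow linearly for completion problems [14]. We know of no such lower bound for (1).

### 1.2. Contribution and paper organization

Let $\gamma^*(n,r)$ be the supremum of the numbers $\gamma$ such that every FBMC sequence, for every $n\times n$ instance of (1) and every starting point, satisfies $\|X_k-X^*\|=O(k^{-\gamma})$, where $X^*$ is its limit. We prove

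$$27^{-2nr}<\gamma^*(n,r)\le2^{-cnr}\qquad(n\ge9,\ 3\le r\le n).\tag{2}$$

We obtain corresponding two-sided bounds for the objective values and for the iteration complexity.

The guarantee uses [10], as in [9], but applies it to a polynomial that measures the gradient of a factorized functional. The main work is the matching construction, which faces two difficulties. It must fit a number of successive squarings proportional to $nr$ into a problem whose only equations prescribe single entries. It must also keep the nonconvex penalty exactly constant along the resulting curve.

Section 2 recalls the algorithm. Section 3 proves an explicit Łojasiewicz inequality, and Section 4 derives the rates. Section 5 proves their optimality, and Section 6 concludes. Two longer proofs are given in the appendices.

## 2. THE FORWARD-BACKWARD SCHEME FOR MATRIX COMPLETION

We set $F=+\infty$ outside $\mathcal M_r$. The Fréchet subdifferential $\hat\partial F(X)$ consists of the matrices $E$ for which

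$$F(X')\ge F(X)+\langle E,X'-X\rangle+o(\|X'-X\|).$$

We call $X$ critical if $0\in\hat\partial F(X)$. This implies criticality in the sense of [1].

**Algorithm 1 (FBMC).** Choose $X_0\in\mathbb R^{m\times n}$ and $\mu>1$. For $k=0,1,\dots$, compute

$$Z_k=X_k-\tfrac1\mu\mathcal P_\Omega(X_k-M),\qquad X_{k+1}\in\arg\min_{X\in\mathcal M_r}\Big\{\tfrac\mu2\|X-Z_k\|^2+\lambda R(X)\Big\}.\tag{3}$$

Put $d_k=\|X_{k+1}-X_k\|$ and $c_0=(\mu-1)/2$. The following two properties are standard [1, 2].

**Lemma 2.1.** If $X_k\in\mathcal M_r$, then

$$F(X_{k+1})+c_0d_k^2\le F(X_k).\tag{4}$$

For every $k$ there is a matrix $E_k$ with

$$E_k\in\hat\partial F(X_{k+1}),\qquad\|E_k\|\le\mu d_k.\tag{5}$$

*Proof:* Up to a constant, the functional minimized in (3) is

$$F(X)+\tfrac\mu2\|X-X_k\|^2-\tfrac12\|\mathcal P_\Omega(X-X_k)\|^2.$$

Comparison with $X_k$ gives (4). Fermat's rule gives (5) with $E_k=(\mathcal P_\Omega-\mu I)(X_{k+1}-X_k)$. □

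Suppose that $a\le1/\lambda$. The function $\phi(|x|)+\frac a2x^2$ is even and convex, so $R+\frac a2\|\cdot\|^2$ is convex [15]. Without the rank constraint, the problem in (3) is therefore strongly convex, and its unique solution $\Theta(Z_k)$ depends continuously on $Z_k$. By [1, Theorem 3.1], $\Theta$ keeps the singular vectors and acts on each singular value $z$. It sends $z\le\lambda/\mu$ to zero, and $z>\lambda/\mu$ to the positive root of

$$x+\tfrac\lambda\mu\phi'(x)=z.\tag{6}$$

Whenever $\Theta(Z_k)$ has rank at most $r$, it equals $X_{k+1}$.

## 3. AN EXPLICIT ŁOJASIEWICZ INEQUALITY FOR THE NONCONVEX FUNCTIONAL

We use the constants

$$\Lambda=10\cdot27^{(m+n)r-1},\qquad\kappa=\frac2\Lambda,\qquad\gamma=\frac{\kappa}{1-\kappa}>27^{-(m+n)r}.\tag{7}$$

The letter $C$ denotes positive constants that may change from line to line.

### 3.1. A smooth factorized functional

For $W=\binom UV\in\mathbb R^{(m+n)\times r}$, define

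$$B(W)=I+\tfrac a2W^TW,\qquad G(W)=H(UV^T)+\tfrac\lambda a\log\det B(W).$$

The function $G$ is analytic. By the singular value decomposition, every $X\in\mathcal M_r$ has a *balanced* factorization $X=UV^T$, meaning that $U^TU=V^TV=\operatorname{Diag}(\sigma_1(X),\dots,\sigma_r(X))$.

**Lemma 3.1.** Let $W$ be a balanced factorization of $X$, and let $E\in\hat\partial F(X)$. Then $G(W)=F(X)$ and $\|\nabla G(W)\|\le\|W\|\,\|E\|$.

*Proof:* The equality is immediate. For arbitrary factors $W'$ and $X'=U'V'^T$, we have

$$W'W'^T-2\begin{pmatrix}0&X'\\X'^T&0\end{pmatrix}=\binom{U'}{-V'}\binom{U'}{-V'}^T\succeq0.$$

Monotonicity of eigenvalues gives $\sigma_i(W')^2\ge2\sigma_i(X')$, an inequality of Bhatia and Kittaneh [16]. Hence

$$G(W')\ge F(X')\ge G(W)+\langle E,X'-X\rangle+o(\|W'-W\|).$$

Since $G$ is differentiable, this forces $\nabla G(W)=\binom{EV}{E^TU}$. □

### 3.2. The exponent

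We need two published facts. First, the gradient inequality of Łojasiewicz [17] implies that an analytic function takes the same value at all critical points sufficiently close to a given critical point. The second is the following.

**Lemma 3.2** (D'Acunto and Kurdyka [10]). Let $g$ be a real polynomial of degree at most $d\ge2$ in $D$ variables, with $g(z^*)=0$ and $\nabla g(z^*)=0$. Near $z^*$,

$$|g|^{\,1-1/(d(3d-3)^{D-1})}\le C\|\nabla g\|.$$

**Proposition 3.1.** For every bounded set $\mathcal B\subset\mathcal M_r$, there are a finite set $\mathcal V\subset\mathbb R$ and a constant $C$ such that

$$\operatorname{dist}(F(X),\mathcal V)\le C\|E\|^{1+\kappa}\qquad\text{for all }X\in\mathcal B,\ E\in\hat\partial F(X).\tag{8}$$

*Proof:* The gradient of the logarithmic term of $G$ is $\lambda WB(W)^{-1}$. Therefore

$$g(W)=\|\nabla G(W)B(W)\|^2$$

is a polynomial of degree at most $10$. Since $B\succeq I$, we have $\|\nabla G\|^2\le g\le C\|\nabla G\|^2$ on bounded sets.

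Let $W^*$ be a critical point of $G$. It is a zero and a minimizer of $g$, so Lemma 3.2 gives $g^{1-1/\Lambda}\le C\|\nabla g\|$ on a closed ball around $W^*$. Shrink the ball so that $G=G(W^*)$ at all critical points of $G$ in it.

Take $W$ near $W^*$ with $g(W)>0$, and follow the flow $\dot W(\tau)=-\nabla g(W(\tau))$ from $W$. Inside the ball,

$$-\frac{d}{d\tau}g^{1/\Lambda}=\frac1\Lambda g^{1/\Lambda-1}\|\nabla g\|^2\ge\frac{\|\dot W\|}{C\Lambda}.$$

Thus the length travelled in the ball is at most $Cg(W)^{1/\Lambda}$. If $W$ is close enough to $W^*$, the trajectory stays in the ball and converges. Its limit satisfies $\nabla g=0$, hence $g=0$, and so it is a critical point of $G$.

Along the trajectory, $\|\nabla G\|\le g(W)^{1/2}$. Integrating $\nabla G$ along it gives

$$|G(W)-G(W^*)|\le Cg(W)^{1/2+1/\Lambda}\le C\|\nabla G(W)\|^{1+\kappa}.$$

The same estimate holds when $g(W)=0$.

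Now take a closed ball that contains the critical point $0$ and all balanced factorizations of matrices in $\mathcal B$. Finitely many of the above neighbourhoods cover the critical points in this ball. Let $\mathcal V$ be the set of their critical values. On the rest of the ball, $G$ is bounded and $\|\nabla G\|$ is bounded away from zero. Hence $\operatorname{dist}(G,\mathcal V)\le C\|\nabla G\|^{1+\kappa}$ on the whole ball, and Lemma 3.1 gives (8). □

## 4. CONVERGENCE ANALYSIS

We can now strengthen [1, Theorem 4.1]. The passage from (8) to (10) is the usual one [3, 4], and we include it for completeness.

**Theorem 4.1.** Let $\Omega$ and $M$ be arbitrary, let $\lambda,a>0$ and $\mu>1$, and let $\gamma$ be given by (7). Every FBMC sequence satisfies

$$\#\{k\ge1:d_k\ge\varepsilon\}\le C\varepsilon^{-1/(1+\gamma)}\qquad(\varepsilon>0),\tag{9}$$

with one constant $C$ for all starting points in a given bounded set. The sequence converges to a critical point $X^*$ of (1), and

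$$\|X_k-X^*\|\le\sum_{j\ge k}d_j=O(k^{-\gamma}),\qquad F(X_k)-F(X^*)=O(k^{-1-2\gamma}).\tag{10}$$

The constants in (10) may depend on the sequence.

*Proof:* Comparison with $X=0$ in (3) gives $\|X_1\|\le2\|Z_0\|$. By (4) and the coercivity of $R$, the iterates are bounded, uniformly over bounded sets of starting points. Thus (5) and (8) give

$$\operatorname{dist}(F(X_{k+1}),\mathcal V)\le Cd_k^{1+\kappa}.\tag{11}$$

Consider the indices $k\ge1$ with $\delta\le d_k<2\delta$. By (4), the corresponding values $F(X_{k+1})$ are at least $c_0\delta^2$ apart. By (11), they lie in $|\mathcal V|$ intervals of length $C\delta^{1+\kappa}$. As the steps are bounded, there are at most $C\delta^{\kappa-1}$ such indices. Summing over $\delta=2^j\varepsilon$, $j\ge0$, proves (9), because $1-\kappa=1/(1+\gamma)$.

In particular $d_k\to0$, and $F(X_k)$ decreases to some $F_\infty\in\mathcal V$. Put $e_k=F(X_k)-F_\infty$. For large $k$, the left side of (11) equals $e_{k+1}$, so

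$$e_{k+1}^{2/(1+\kappa)}\le C(e_k-e_{k+1}).$$

For small $\delta$, the number of terms $e_k$ in $[\delta,2\delta)$ is therefore

$$O(\delta^{1-2/(1+\kappa)})=O(\delta^{-1/(1+2\gamma)}).$$

By dyadic summation, the same bound holds for the number of terms that are at least $\delta$. Since $e_k$ is nonincreasing, $e_k=O(k^{-1-2\gamma})$.

The Cauchy–Schwarz inequality and (4) now give

$$\sum_{j=k}^{2k-1}d_j\le\sqrt{ke_k/c_0}=O(k^{-\gamma}).$$

Summing over the blocks that start at $k,2k,4k,\dots$ proves convergence and (10). Passing to the limit in (3) shows that $X^*$ is an admissible successor of itself. By (5), it is critical. □

In (10), the number $r$ in the definition of $\gamma$ can be replaced by any positive integer $r'\le r$ that eventually bounds the rank of the iterates. Indeed, the tail of the sequence is then an FBMC sequence on $\mathcal M_{r'}$.

## 5. OPTIMALITY OF THE RATE

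From now on $m=n$. We proceed in three steps:

I- we construct a highly degenerate system of equations on orthogonal matrices (Proposition 5.1);

II- we turn it into an instance of (1) with a very flat global minimum (Proposition 5.2);

III- we show that FBMC stays close to the flat direction (Theorem 5.1).

**Definition 5.1.** Let $\Psi$ be an analytic map from an analytic manifold to a Euclidean space, and let $p\ge2$ be an integer. The system $\Psi(z)=0$ is *$p$-degenerate* at a solution $z^*$ if:

1. $z^*$ is an isolated solution;
2. the kernel of $d\Psi(z^*)$ has dimension one;
3. some analytic curve satisfies $z(0)=z^*$, $z'(0)\ne0$ and $\Psi(z(\tau))=O(\tau^p)$.

The definition immediately gives the following *restriction principle*. Suppose that some of the equations define, near $z^*$, a submanifold whose tangent space at $z^*$ is the kernel of their differentials. If the other equations are $p$-degenerate on that submanifold, then the whole system is $p$-degenerate, with a curve lying in the submanifold.

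**Definition 5.2.** A *frame system* of type $(\varrho,J)$ has as unknowns the orthogonal $\varrho\times\varrho$ matrices $O_1,\dots,O_{J-1}$. With $O_0=I$, each of its equations prescribes one entry of a product $O_iO_j^T$, $i\ne j$.

**Proposition 5.1.** There is an absolute constant $c>0$ with the following property. For $n\ge9$ and $3\le r\le n$, some frame system with $\varrho\le r$ and $J\varrho\le n$ is $p$-degenerate at one of its solutions, where

$$p\ge\max\{2^{cnr},\,2^{\lfloor n/3\rfloor-2}\}.$$

The proof is in Appendix A.

Stack the matrices $O_0^*,\dots,O_{J-1}^*$ of this solution, followed by $n-J\varrho$ zero rows, to form $O^*\in\mathbb R^{n\times\varrho}$. For $b>0$, put

$$X^*=b\,O^*O^{*T},\qquad w=\lambda\phi'(Jb),\qquad I'=I_{J\varrho}\oplus0,\qquad M=X^*+wI'.\tag{12}$$

The matrix $X^*$ has $\varrho$ nonzero singular values, all equal to $Jb$. Let $\Omega$ consist of:

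- the $J$ diagonal blocks of order $\varrho$;
- all positions in the last $n-J\varrho$ rows or columns;
- the positions prescribed by the frame system, and their transposes.

Let $\mathcal N$ be the manifold of $n\times n$ matrices of rank exactly $\varrho$.

**Proposition 5.2.** For all sufficiently large $b$, the matrix $X^*$ is a global minimizer of (1). Moreover, there are analytic coordinates $(t,y)$ on $\mathcal N$, centred at $X^*$ and with $t\in\mathbb R$, and an even integer $\ell\ge2p$, such that

$$F-F(X^*)=t^\ell+\|y\|^2.\tag{13}$$

The proof is in Appendix B. We can now prove the second main result.

**Theorem 5.1.** Let $n\ge9$, $3\le r\le n$, $\lambda>0$, $0<a\le1/\lambda$ and $\mu>1$. There are data $\Omega,M$, a global minimizer $X^*$ of (1), a number $0<\gamma'\le2^{-cnr}$, and a nonempty open set of starting points in $\mathbb R^{n\times n}$ with the following property. From each of these points FBMC converges to $X^*$, and for some $c_1>0$ and all $k\ge1$,

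$$\|X_k-X^*\|\ge c_1k^{-\gamma'},\qquad F(X_k)-F(X^*)\ge c_1k^{-1-2\gamma'},\qquad d_k\ge c_1k^{-1-\gamma'}.\tag{14}$$

*Proof:* Take the data (12), with $b$ as in Proposition 5.2. The forward step sends $X^*$ to $X^*+(w/\mu)I'$. This matrix has $\varrho$ singular values equal to $Jb+\frac\lambda\mu\phi'(Jb)$. The others are at most $w/\mu<\lambda/\mu$. By (6), the iteration map $T$ fixes $X^*$, and it maps a neighbourhood of $X^*$ in $\mathbb R^{n\times n}$ continuously into $\mathcal N$.

Let $X\in\mathcal N$ be close to $X^*$. Write $(t,y)$ and $(t_+,y_+)$ for the coordinates of $X$ and $T(X)$, and put $d=\|T(X)-X\|$. The tangential part of a Fréchet subgradient is the gradient of $F|_{\mathcal N}$. Since the chart is locally bi-Lipschitz, (5) and (13) give

$$|t_+|^{\ell-1}+\|y_+\|\le Cd,\qquad|t_+-t|\le Cd.\tag{15}$$

By convexity of $t^\ell$,

$$t^\ell-t_+^\ell\le\ell|t|^{\ell-1}|t-t_+|\le\tfrac{c_0}2d^2+C|t|^{2\ell-2}.$$

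Hence (4) implies

$$\|y_+\|^2+\tfrac{c_0}2d^2\le\|y\|^2+C|t|^{2\ell-2}.$$

Combining this with (15), we obtain constants $\vartheta\in(0,1)$ and $C_1$ such that

$$\|y_+\|\le\vartheta\|y\|+C_1|t|^{\ell-1},\qquad|t_+-t|\le C_1\big(\|y\|+|t|^{\ell-1}\big).$$

Set $C_2=2C_1/(1-\vartheta)$, and consider the nonempty open subset of $\mathcal N$

$$\mathcal U=\{\|y\|<C_2|t|^{\ell-1},\quad t^\ell+\|y\|^2<\delta\}.$$

On $\mathcal U$ we have

$$\|y_+\|\le\tfrac{1+\vartheta}2C_2|t|^{\ell-1},\qquad|t_+-t|\le C|t|^{\ell-1}.\tag{16}$$

As $\ell\ge4$, the ratio $t_+/t$ tends to one uniformly as $\delta\to0$. For small $\delta$, (4) and (16) therefore give $T(\mathcal U)\subset\mathcal U$. The points near $X^*$ that $T$ maps into $\mathcal U$ form an open subset of $\mathbb R^{n\times n}$ containing $\mathcal U$.

Start from any such point. Since $d_k\to0$, (15) shows that $X_k\to X^*$. By (16) and the mean value theorem,

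$$|t_{k+1}|^{2-\ell}\le|t_k|^{2-\ell}+C\qquad(k\ge1).$$

Thus $|t_k|$ is bounded below by a positive multiple of $k^{-\gamma'}$, where $\gamma'=1/(\ell-2)\le1/p$. The three bounds in (14) follow from $|t_k|\le C\|X_k-X^*\|$, from (13), and from (15), respectively. □

Theorems 4.1 and 5.1 prove (2). By (14), none of the bounds in (9) and (10) holds in general with $\gamma$ replaced by a number larger than $2^{-cnr}$. Already for $n=150$ and $r=3$, the construction gives $\gamma'\le2^{-48}$.

In these examples the discarded singular values lie strictly below the threshold, and the rank is constant from the first iteration. Thus strict complementarity, which gives linear convergence for the nuclear norm [6], does not do so for the logarithmic penalty.

## 6. CONCLUSIONS

We have given the convergence theorem of [1] an explicit rate, valid for all data, and have shown that the worst-case exponent for square matrices is $2^{-\Theta(nr)}$. Without a rank constraint it is $2^{-\Theta(n^2)}$. The slow instances satisfy the convexity condition $a\le1/\lambda$ of [1], and their limits are global minimizers.

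We have not optimized the constants in (2). The slow examples do not cover ranks one and two, and they do not settle the order for very unequal $m$ and $n$. They use starting points near the minimizer, so it remains open whether the particular choice $X_0=\mathcal P_\Omega(M)$ admits a better exponent than Theorem 4.1 gives.

## A. PROOF OF PROPOSITION 5.1

We give one construction of rank three and a second for large $r$.

*Rank three.* Let $J=\lfloor n/3\rfloor\ge3$. Starting from any orthonormal basis $(f_1,f_1',f_1'')$ of $\mathbb R^3$, define orthonormal bases by

$$f_{i+1}=\frac{f_i+f_i''}{\sqrt2},\qquad f_{i+1}'=\frac{f_i-f_i''}{\sqrt2},\qquad f_{i+1}''=f_i'.$$

For $1\le i<J$, let $O_i^*$ have rows $f_i,f_i',f_i''$, and prescribe the third row of $O_i=O_iO_0^T$ to be $f_i''$. Locally this leaves one angle $\theta_i$, and the first row of $O_i$ is $\cos\theta_i\,f_i+\sin\theta_i\,f_i'$.

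For $1\le i\le J-2$, impose $(O_{i+1}O_i^T)_{11}=1/\sqrt2$. This reads

$$\cos\theta_i\,(\cos\theta_{i+1}+\sin\theta_{i+1})=1,$$

so $\theta_{i+1}=\theta_i^2/2+O(\theta_i^4)$. These equations have independent differentials and define a curve parametrized by $\theta_1$. Along it, $\theta_{J-1}$ vanishes to order exactly $2^{J-2}$. Finally, impose $O_{J-1}=O_{J-1}^*$. By the restriction principle, the system is $2^{J-2}$-degenerate.

For large $r$ we use five steps.

*Step 1: a chain of squarings made of inner products.* Let $q,N\ge2$ and $L=Nq$. The unknowns are $x_0,\dots,x_{L-1}$, and we put $x_s=0$ for all other indices. For $0\le i<N$ and $0\le k<q$, write $s=iq+k$ and $j=i+k$, and impose

$$x_{s+1}=\sum_{l=0}^{q-1}x_{iq+l}\,x_{(j-l)q+l}.\tag{17}$$

The term $l=k$ is $x_s^2$. Every other term has a factor of index greater than $s$. It is the first factor if $l>k$, and the second, of index $s+(k-l)(q-1)$, if $l<k$. Making the unwanted terms of a matrix product of higher order is an idea we take from Strassen's degeneration of matrix multiplication [18].

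The linearization of (17) at zero is $x_1=\dots=x_{L-1}=0$, so its kernel has dimension one. By the implicit function theorem, the first $L-1$ equations define a unique curve near zero, parametrized by $x_0=\tau$.

To identify this curve, substitute $x_s=\tau^{2^s}y_s$ with $y_0=1$. After division by $\tau^{2^{s+1}}$, these equations become

$$y_{s+1}=y_s^2+\tau P_s(\tau,y)$$

with polynomials $P_s$. A second use of the implicit function theorem gives an analytic solution with $y_s(0)=1$. Along the curve, the last equation has left side zero and right side $\tau^{2^L}(1+O(\tau))$. Hence (17) is $2^L$-degenerate at zero.

*Step 2: left and right vectors.* We rewrite (17) as a system on two families of vectors, using three kinds of equations:

(E1) a coordinate of a vector has a prescribed value;

(E2) a left vector and a right vector are orthogonal;

(E3) two coordinates of the same vector are equal.

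The left vectors are $u_i,u_i'$ for $0\le i<N$. The right vectors are $v_j,v_j'$ for $0\le j\le N+q-2$, and $v_i''$ for $1\le i<N$.

With $s=iq+k$ and $j=i+k$ as above, each of $u_i,v_j',u_i',v_j$ receives its own copy of $x_s$. We join these four vectors, in this order, by three *copy edges*. We also join $u_i$ to $v_j$ by a *product edge*. For $1\le i<N$, the vectors $u_{i-1}$ and $v_i''$ receive copies of $x_{iq}$, and copy edges for this variable join $v_i''$ to $u_{i-1}$ and to $u_i$.

Each vector has a colour $\chi\in\{0,1,2\}\times\mathbb Z_q$. The first component is its number of primes. The second is its index for a right vector, and minus its index for a left vector. The neighbours of any vector then have distinct colours.

In $\mathbb R^{3q}\times\mathbb R^{3q}\times\mathbb R^q$, with $e_\chi$ the standard basis of $\mathbb R^{3q}$, take left and right vectors of the form

$$u=(e_{\chi(u)},\xi,\alpha),\qquad v=(\eta,-e_{\chi(v)},\beta).$$

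Their inner product is

$$\langle u,v\rangle=\eta_{\chi(u)}-\xi_{\chi(v)}+\langle\alpha,\beta\rangle.$$

Each vector fills its coordinates with its own copies, as follows.

- For $u_i$, set $\alpha_l=x_{iq+l}$. For $v_j$, set $\beta_l=x_{(j-l)q+l}$.
- On a copy edge $uv$, let $\xi_{\chi(v)}$ and $\eta_{\chi(u)}$ be the two copies concerned.
- On the product edge $uv$ belonging to $s$, set $\xi_{\chi(v)}=x_{s+1}$.

All other coordinates of $\xi,\eta,\alpha,\beta$ are zero. By the colouring property, no coordinate is assigned twice. These rules amount to equations (E1) and (E3).

Impose (E2) on every edge. A copy edge has a primed endpoint, so $\langle\alpha,\beta\rangle=0$ there, and its equation identifies the two copies. Once all copies are identified, the product edges give (17). By the restriction principle, the new system is $2^L$-degenerate.

We record the equations (E3). For $u_i$ they are

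$$\alpha_l=\xi_{(1,l+i)}\quad(0\le l<q),\qquad\alpha_l=\xi_{(0,l+i-1)}\quad(1\le l<q),$$

and at most two more, coming from $v_i''$ and $v_{i+1}''$. For $v_j$ they have the form $\beta_l=\eta_{(1,l-j)}$. For $u_i'$ and $v_j'$ they have the forms $\xi_{(0,l)}=\xi_{(1,l)}$ and $\eta_{(0,l)}=\eta_{(1,l)}$. For $v_i''$ there is one equation.

Number the coordinates $0,\dots,7q-1$ in their natural order. For each vector, the index pairs in its equations (E3) then have at most six distinct differences.

*Step 3: removing the equations (E3).* Adding one test vector for each pair of coordinates would require order $q^2$ vectors. We show that $O(q)$ suffice.

Let $\mathbb F$ be the smallest field of characteristic two whose order $h+1$ satisfies $h^2\ge7q$. Put $Q=(h+1)^2=O(q)$. Write each coordinate index as $i_0+hi_1$ with $0\le i_0,i_1<h$, and regard it as $(i_0,i_1)\in\mathbb Z_h^2$. An integer difference produces at most two differences in $\mathbb Z_h^2$, according to the carry. Each vector therefore needs at most twelve.

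Let $\zeta$ generate $\mathbb F^*$, and identify $(i_0,i_1)$ with $(\zeta^{i_0},\zeta^{i_1-i_0})\in\mathbb F^2$. After adding coordinates prescribed to be zero, every vector is indexed by $\mathbb F^2$. Translation by $(f_0,0)$ becomes the map $\operatorname{Diag}(\theta,\theta^{-1})$ with $\theta=\zeta^{f_0}$. By the classical identity

$$\begin{pmatrix}\theta&0\\0&\theta^{-1}\end{pmatrix}=\begin{pmatrix}1&0\\\theta^{-1}-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\theta-1&1\end{pmatrix}\begin{pmatrix}1&-\theta^{-1}\\0&1\end{pmatrix},$$

this map is a product of four shears.

Let $\omega$ be the permutation of $\mathbb F^2$ that exchanges $i_0$ and $i_1$ on $(\mathbb F^*)^2$ and fixes the other points. Conjugation by $\omega$ gives the translations by $(0,f_1)$. Thus every translation of $\mathbb Z_h^2$ is the restriction of a product $\pi_{10}\cdots\pi_1$, in which each factor is a shear or $\omega$.

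For such a factor $\pi$, consider the relation between $z,z'\in\mathbb R^{\mathbb F^2}$ given by

$$z'_{\pi(\iota)}=z_\iota\qquad\text{for all }\iota\in\mathbb F^2.\tag{18}$$

If $\pi(x,y)=(x+\theta y,y)$, Fourier inversion shows that (18) is equivalent to

$$\sum_x\psi(x)z'_{x,y}=\psi(\theta y)\sum_x\psi(x)z_{x,y}$$

for all $y\in\mathbb F$ and all additive characters $\psi$ of $\mathbb F$. In characteristic two, the characters take only the values $\pm1$. These equations therefore belong to a list of $2Q$ real linear equations that does not depend on $\theta$. The lower shears need another $2Q$ equations, and $\omega$ needs $Q$. Hence every relation (18) is given by a subset of one fixed list of $5Q$ equations.

Now take a vector $z$ and one of its differences $f\in\mathbb Z_h^2$. Append blocks $z^1,\dots,z^{10}$ of $Q$ coordinates each. With $z^0=z$, relate $z^{d-1}$ to $z^d$ by (18) for $\pi_d$. The new blocks are then determined by $z$, and $z^{10}_{\iota+f}=z_\iota$ for $\iota\in\mathbb Z_h^2$. Each required equality $z_\iota=z_{\iota+f}$ becomes $z^{10}_{\iota+f}=z_{\iota+f}$, which belongs to a fixed list of $Q$ equations. Do this twelve times for each vector, taking $f=0$ for unused differences.

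Use disjoint sets of new coordinates for the left and the right vectors. Prescribe each vector to be zero on the new coordinates of the other side, so that the old inner products do not change.

The equations just introduced for a left vector say that it is orthogonal to certain members of one fixed list of $O(Q)$ test vectors. Add these test vectors as right vectors, with all coordinates prescribed, and treat the other side in the same way. Once (E1) is imposed, the new equations are linear. They determine the new coordinates and enforce exactly the old equations (E3).

We have obtained a $2^L$-degenerate system that uses only (E1) and (E2). For an absolute constant $C_0\ge2$, its vectors have dimension $\nu\le C_0q$, and each side has at most $3N+C_0q$ vectors.

*Step 4: orthogonal matrices.* Let $J_0=\lceil(3N+C_0q)/\nu\rceil$. After adding vectors prescribed to be zero, arrange the left vectors as the rows of $\nu\times\nu$ matrices $U_1,\dots,U_{J_0}$. Arrange the right vectors as the rows of $V_1,\dots,V_{J_0}$. Every equation now prescribes an entry of some $U_i$, $V_j$ or $U_iV_j^T$. Scale all vectors so that the solution satisfies $\|U_i^*\|_2<1$ and $\|V_j^*\|_2<1$.

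Put $\varrho=3\nu$. Choose an orthogonal $\varrho\times\varrho$ matrix $O_i^*$ whose first block row is

$$\big(U_i^*,\ (I-U_i^*U_i^{*T})^{1/2},\ 0\big).$$

The map that sends an orthogonal matrix to its blocks $(1,1)$ and $(1,3)$ is a submersion at $O_i^*$. Indeed, it has a smooth local right inverse: send $(A,A')$ to the block row

$$\big(A,\ (I-AA^T-A'A'^T)^{1/2},\ A'\big),$$

and complete this row by applying the Gram–Schmidt process to the remaining rows of $O_i^*$.

The differentials of all the entries span the cotangent space of the orthogonal group. We can therefore add further entries to those of these two blocks to obtain local coordinates on the group. Prescribe the further entries at their values in $O_i^*$, and prescribe block $(1,3)$ to be zero. The remaining free coordinates are the entries of block $(1,1)$, which we call $U_i$.

Construct $O_{J_0+j}$ from $V_j$ in the same way, with the second and third block columns exchanged. Block $(1,1)$ of $O_iO_{J_0+j}^T$ is then $U_iV_j^T$. By the restriction principle, we obtain a $2^L$-degenerate frame system with $J=2J_0+1$.

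*Step 5: counting.* The construction gives

$$\varrho\le3C_0q,\qquad J\varrho\le18N+15C_0q.$$

If $r\ge60C_0$, choose $q=\lfloor r/(30C_0)\rfloor$ and $N=\lfloor n/36\rfloor$. Then $q,N\ge2$, $\varrho\le r$ and $J\varrho\le n$. Moreover, $L\ge nr/(4320C_0)$.

If $3\le r<60C_0$, the rank-three system has

$$\log_2p=\lfloor n/3\rfloor-2\ge n/11\ge nr/(660C_0).$$

Taking the better of the available systems proves the proposition with $c=1/(4320C_0)$. □

## B. PROOF OF PROPOSITION 5.2

*Step 1: a scalar inequality.* For $x\in\mathbb R$, write $x_+=\max(x,0)$ and

$$f(x)=\tfrac12(x-b-w)^2+\tfrac\lambda J\phi(Jx_+).$$

By the choice of $w$, we have $f'(b)=0$. For large $b$, we also have $f''\ge1/2$ on $[b/2,\infty)$, and $f(b)\le b^2/16$ because $f(b)=O(\log b)$. For $x<b/2$, we have $f(x)\ge\frac12(x-b)^2$ and $b^2/16\le\frac14(x-b)^2$. It follows that

$$f(x)-f(b)\ge\tfrac14(x-b)^2\qquad\text{for all }x\in\mathbb R.\tag{19}$$

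*Step 2: global minimality.* Let $X=UV^T\in\mathcal M_r$ be a balanced factorization. Put

$$Y=\tfrac12(U+V),\qquad K=\tfrac12(U-V),\qquad S=\tfrac12(X+X^T).$$

Then

$$S=YY^T-KK^T,\qquad X-S=KY^T-YK^T,\qquad Y^TY+K^TK=\operatorname{Diag}(\sigma_i(X)).\tag{20}$$

The function $\Phi(A)=\frac1a\log\det(I+aA)$ is increasing and concave on positive semidefinite matrices, with gradient $(I+aA)^{-1}$. Its tangent inequality at $Y^TY+K^TK$ gives

$$R(X)\ge\Phi(Y^TY)+\frac{\|K\|^2}{1+a\|X\|_2}.$$

Let $Y_0,\dots,Y_{J-1}$ be the first $J$ blocks of $\varrho$ rows of $Y$. Let $x_{il}$ be the eigenvalues of the diagonal block $S_{ii}$. Since $Y^TY\succeq\sum_iY_i^TY_i$ and $Y_iY_i^T\succeq S_{ii}$, monotonicity and concavity yield

$$\Phi(Y^TY)\ge\frac1J\sum_i\Phi(JY_i^TY_i)=\frac1J\sum_i\Phi(JY_iY_i^T)\ge\frac1J\sum_{i,l}\phi\big(J(x_{il})_+\big).$$

Let $\Omega'$ be the part of $\Omega$ outside the $J$ diagonal blocks. As $\Omega$ and $M$ are symmetric,

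$$H(X)\ge H(S)=\tfrac12\sum_{i,l}(x_{il}-b-w)^2+\tfrac12\|\mathcal P_{\Omega'}(S-X^*)\|^2.$$

Also $F(X^*)=J\varrho f(b)$. Combining these estimates with (19), we obtain

$$F(X)-F(X^*)\ge\tfrac14\|\mathcal P_\Omega(S-X^*)\|^2+\frac{\lambda\|K\|^2}{1+a\|X\|_2}.$$

Thus $X^*$ is a global minimizer. By (20), $\|X-S\|\le2\|Y\|\,\|K\|$. Hence, for $X\in\mathcal M_r$ near $X^*$,

$$\|\mathcal P_\Omega(S-X^*)\|^2+\|X-S\|^2\le C\big(F(X)-F(X^*)\big).\tag{21}$$

*Step 3: the symmetric completion system.* Let $\mathcal S$ be the manifold of symmetric matrices of rank $\varrho$. Near $X^*$, the first block column $X_{\bullet0}$ is a chart of $\mathcal S$, with inverse $X=X_{\bullet0}X_{00}^{-1}X_{\bullet0}^T$.

Consider the system $\mathcal P_\Omega(X-X^*)=0$ on $\mathcal S$. Some of its equations fix coordinates: they say that $X_{00}=bI$ and that the last $n-J\varrho$ rows of $X_{\bullet0}$ vanish. Impose these and write $X_{i0}=bO_i$. Then $X_{ij}=bO_iO_j^T$, and the last $n-J\varrho$ rows and columns of $X$ vanish. The equations on the other diagonal blocks say that each $O_i$ is orthogonal. What remains is the frame system.

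By two applications of the restriction principle, $\mathcal P_\Omega(X-X^*)=0$ is $p$-degenerate on $\mathcal S$ at $X^*$. Its curve has the form $X(\tau)=b\,O(\tau)O(\tau)^T$, where $O(\tau)$ consists of $J$ orthogonal blocks followed by zero rows. In particular, $X(\tau)$ has the same singular values and the same diagonal as $X^*$. Therefore

$$F(X(\tau))-F(X^*)=\tfrac12\|\mathcal P_\Omega(X(\tau)-X^*)\|^2=O(\tau^{2p}).\tag{22}$$

*Step 4: the normal form.* The function $F|_{\mathcal N}$ is analytic near $X^*$. Indeed, the nonzero eigenvalues of $X^TX$ stay close to $(Jb)^2$, so $R(X)$ is the trace of a Cauchy integral of the resolvent of $X^TX$.

If $X\in\mathcal N$ is near $X^*$ and $F(X)=F(X^*)$, then (21) shows that $X\in\mathcal S$ and $\mathcal P_\Omega(X-X^*)=0$. By Step 3, $X=X^*$. The minimum on $\mathcal N$ is therefore strict.

Let $E$ be a null vector of the Hessian of $F|_{\mathcal N}$ at $X^*$. Applying (21) along a curve with velocity $E$ gives $E=E^T$ and $\mathcal P_\Omega E=0$. Let $\Pi$ be the orthogonal projector onto the range of $X^*$. The tangent space of $\mathcal N$ is given by $(I-\Pi)E(I-\Pi)=0$, and its symmetric elements form the tangent space of $\mathcal S$. By Step 3, the Hessian has nullity at most one. By (22), its nullity is exactly one.

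The analytic splitting lemma, or Morse lemma with parameters [19], now gives coordinates in which

$$F-F(X^*)=g(t)+\|y\|^2,$$

with $g$ analytic in one variable. Since $g$ has a strict minimum at zero, an analytic change of $t$ makes $g(t)=t^\ell$ with $\ell$ even.

Along the curve in (22), we have $y(\tau)=O(\tau^p)$, so $y'(0)=0$. As $X'(0)\ne0$, it follows that $t'(0)\ne0$. Then (22) forces $\ell\ge2p$. □
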